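# Overwriting MRAMs without Reading: A Shared Write Counter Doubles the MSE Exponent of Long Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A failed write in a magnetic random-access memory (MRAM) leaves the previous bit in place. We ask whether a writer that never reads the memory can profit from this. We use the exponential write-failure model of Kim *et al.*, with thermal stability factor at least 52 and no latency constraint. A finite array is overwritten indefinitely by independent uniform $B$-bit words, with energy at most $\mathcal E$ per write. As $\mathcal E\to\infty$, water-filling gives a mean squared error (MSE) of order $e^{-\theta\mathcal E}$ with $\theta=1/(2B)$. We show that the best exponent of any code tends to $1/8$ as $B\to\infty$ if failures are treated as random bit errors, or if the code does not vary in time. If the writer and the reader share a write counter, a *time-stamp code* attains every exponent below $1/4$. We prove that $1/4$ is optimal as $B\to\infty$, for any number of cells and arbitrary data-dependent pulses. A counter known only to the writer attains every exponent below $1/6$. In contrast, the shared counter does not increase the capacity per unit energy.

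## I. Introduction

Writing to an MRAM cell is a stochastic operation, and its failure probability falls exponentially with the energy of the pulse [2]. Kim, Jeon, Choi, Guyot, and Cassuto [1] studied how to divide an energy budget $\mathcal E$ among the $B$ bits of a word. For large $\mathcal E$, their water-filling allocation gives an MSE proportional to $B2^{B}e^{-\mathcal E/(2B)}$. This improves the coefficient of the uniform allocation exponentially in $B$ and leaves the exponent $1/(2B)$ unchanged.

One remark in [1] concerns what a failure does. The cell keeps its old bit, which for random data is correct half of the time, so a failure probability $p$ becomes a bit error probability $p/2$. This suffices for uncoded words, and it suggests designing codes for a binary symmetric channel (BSC). However, the old bits were put there by the writer. Even a writer that neither reads nor remembers the old data can control what its leftovers look like.

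In this paper, we determine how much this control is worth. For long words, the optimal MSE exponent is $1/8$ in the BSC model and $1/4$ in the actual memory with a shared write counter. Thus, in the exponent, *a whole word costs as much as two uncoded bits*. Such a counter is available when an array is rewritten once per frame or per training step. We also prove that the BSC model gives the correct capacity per unit energy.

The code is short to describe. It writes the current time stamp at locations selected by the data, and all stale stamps are orthogonal to the current one. The converse is the main technical contribution. A writer can spend energy now to prepare cells for later writes, so writes cannot be bounded separately. We introduce a potential function that accounts for this preparation.

Memories whose previous contents are unknown to the encoder or decoder have been studied for write-once [3], write-efficient [4], and outputwise varying [5] models. Time-varying codes are familiar from write-unidirectional memories [6]. These works concern storage rates, and rewritable channels [7] allow the writer to verify its writes. The baseline $1/8$ reflects Plotkin's limit [8] of one quarter of the block length on the number of correctable errors. Asymmetry of the errors alone does not lift that limit [9]. We know of no earlier result on the error exponent per unit energy of repeated overwriting without reads.

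Several of our tools are borrowed. Signaling by position is standard for channels with a free input [10]. Averaging over pairs of codewords is due to Plotkin [8]. The need to symmetrize the two error events of a pair goes back to Shannon, Gallager, and Berlekamp [11], and is often met by a lemma of Komlós [12], [13]. We need one symmetrization that works for all histories, and obtain it by an increment argument in the style of [14]. Sorting codewords by weight is as in [9].

Sections II and III give the model, the metrics, and the main theorem. Section IV constructs the codes, and Section V proves the converse bounds. Section VI treats capacity, Section VII evaluates the bounds, and Section VIII closes with open questions.

## II. Model of Repeated Write Operations

### A. Write Pulses

The memory has $n<\infty$ cells with values in $\{+1,-1\}$ and fixed initial contents. A pulse has a polarity, a normalized current $i>1$, a normalized duration $t$, and energy $E=i^2t$. Independently of all other pulses, it fails with probability
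$$p=\min\{1,\;c\,e^{-2(i-1)t}\},\qquad c=\pi^2\Delta/4 .$$
This is the proxy of [1], capped at one. A successful pulse sets the cell to its polarity, and a failed pulse leaves the cell unchanged. We assume throughout that $c\ge128$, which holds for $\Delta\ge52$; the value in [1] is $\Delta=60$.

Since $i-1\le i^2/4$, every pulse with $p<1$ satisfies
$$p\ge c\,e^{-E/2},\tag{1}$$
with equality for $i=2$, as observed in [1]. Pulses with $p=1$ do nothing and are discarded in the converse proofs.

### B. Write Schemes

The words $X_1,X_2,\ldots$ are independent and uniform on $\{0,\ldots,M-1\}$, where $M=2^B$ and $B\ge2$.

**Definition 1 (Scheme).** A scheme specifies $n$ and, for each write $k$, an encoder and a decoder. The encoder maps $X_k$ to at most one pulse per cell, with total energy at most $\mathcal E$. The decoder maps the contents $\mathbf Y_k$ after write $k$ to a word $\widehat X_k$.

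Currents, durations, and skipped cells may all depend on the word. The encoder sees neither the cells nor the earlier words.

**Definition 2 (Settings).** A general scheme has a *shared counter*. It has a *writer-only counter* if the decoder does not depend on $k$, and *no counter* if neither map does. In the *BSC model*, general schemes are allowed, but before each write the cells are replaced by independent uniform bits unknown to both parties.

We write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. The number of nonzero entries of $\mathbf x$ is $\|\mathbf x\|_0$.

## III. Metrics for Repeated Write Operations

**Definition 3 (Fidelity).** The MSE and the word error probability are
$$\mathsf{MSE}=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E(\widehat X_k-X_k)^2,\qquad \mathsf P=\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\Pr(\widehat X_k\ne X_k).$$

**Definition 4 (Exponent).** The MSE exponent of a class of schemes is
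$$\theta=\limsup_{\mathcal E\to\infty}\frac{-\ln\inf\mathsf{MSE}}{\mathcal E},$$
where the infimum is over the schemes of that class with budget $\mathcal E$ and any $n$.

Since $\mathsf P\le\mathsf{MSE}\le4^B\mathsf P$, it suffices to study $\mathsf P$.

**Theorem 5.** In the model of Section II, the exponents satisfy the bounds of Table I with absolute implied constants.

*Table I. MSE exponents.*

| Setting | Lower bound | Upper bound |
|---|---|---|
| BSC model | $1/8$ | $1/8+O(B^{-1/6})$ |
| No counter | $1/8$ | $1/8+O(B^{-1/6})$ |
| Writer-only counter | $1/6$ | $1/4+O(B^{-1/6})$ |
| Shared counter | $1/4$ | $1/4+O(B^{-1/6})$ |

*Proof:* Let $q\to\infty$ in Proposition 7 and Theorems 8 and 9, and apply Theorem 16. ∎

**Remark 6 (Reading First).** A writer that reads the cells has exponent $1/2$. Storing the word as the syndrome of a Hamming code requires at most one pulse per write. Conversely, all pulses of a write fail with probability at least $e^{-\mathcal E/2}$, whatever the new word is.

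## IV. Proposed Time-Stamp Code

In this section, $q\ge8$ is a power of two.

### A. Conventional Codes

**Proposition 7.** With no counter, and also in the BSC model, $n=q^2B$ cells achieve $\mathsf P\le(2c)^n\exp(-(1-2/q)\mathcal E/8)$.

*Proof:* By Hoeffding's inequality, two random binary words are at distance less than $(1/2-1/q)n$ with probability at most $e^{-2B}<M^{-2}$. Hence some code of size $M$ has at least this minimum distance. Write every bit with $i=2$ and energy $\mathcal E/n$. Nearest-neighbor decoding errs only if at least $(1-2/q)n/4$ pulses fail. A union bound gives the claim. ∎

### B. Shared Counter

Let $\ell=q^2$ and $N=\ell B$. Choose $q$-ary words $(u_1(m),\ldots,u_N(m))$, $0\le m<M$, any two of which agree in at most $2N/q$ positions. They exist because, by the Chernoff bound, a random pair violates this condition with probability at most $e^{-qB/3}<M^{-2}$.

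For each position $\nu\in\{1,\ldots,N\}$, reserve $q$ *slots* of $\ell$ cells, one for each symbol. Then $n=q^5B$. The *stamp* $\mathbf s_k$ is row $k\bmod\ell$ of an $\ell\times\ell$ Hadamard matrix.

**Algorithm 1: Time-stamp code at write $k$**

1. For every $\nu$, write $\mathbf s_k$ into slot $(\nu,u_\nu(X_k))$.
2. For every $\nu\equiv k\pmod\ell$, write $-\mathbf s_k$ into the other $q-1$ slots of position $\nu$.
3. To read, output a word $m$ that maximizes $\sum_\nu\langle\mathbf y_{\nu,u_\nu(m)},\mathbf s_k\rangle$, where $\mathbf y_{\nu,u}$ is the content of slot $(\nu,u)$.

A write consists of $N(\ell+q-1)$ pulses. Each uses $i=2$ and an equal share of $\mathcal E$. Step 2 removes stale stamps before their values recur.

**Theorem 8.** For every $k\ge\ell$ and every data sequence, Algorithm 1 errs with probability at most $(2c)^n\exp(-(1-3/q)\mathcal E/4)$.

*Proof:* The *nominal value* of a cell is the polarity of its latest pulse. Every slot has been written during the last $\ell$ writes. Hence a slot not selected in Step 1 nominally holds $-\mathbf s_k$ or $\pm\mathbf s_{k'}$ with $0<k-k'<\ell$. Its nominal inner product with $\mathbf s_k$ is at most zero, whereas that of a selected slot is $\ell$.

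The nominal score of $X_k$ therefore exceeds every other score by at least $(1-2/q)N\ell$. A cell that deviates from its nominal value changes a score difference by at most 2, and it deviates only if its latest pulse failed. An error thus requires at least $r=(1-2/q)N\ell/2$ failures among $n$ specified pulses. This has probability at most
$$(2c)^n\exp\left(-\frac{r\,\mathcal E}{2N(\ell+q-1)}\right).$$
Finally, $\ell/(\ell+q-1)\ge1-1/q$. ∎

The code survives the failure of almost half as many pulses as one write contains. A conventional code survives a quarter.

### C. Writer-Only Counter

**Theorem 9.** With a writer-only counter, $n+\ell/2$ cells achieve $\mathsf P\le2(2c)^n\exp(-(1-3/q)\mathcal E/6)$, where $n=q^5B$.

*Proof:* Run Algorithm 1 with budget $2\mathcal E/3$, and keep a Johnson counter in $\ell/2$ additional cells. At write $k$, pulse cell $k\bmod(\ell/2)$ with polarity $(-1)^{\lfloor2k/\ell\rfloor}$, current 2, and energy $\mathcal E/3$. For $k\ge\ell$, the nominal values of these cells determine $k\bmod\ell$. They are all correct except with probability at most $(\ell/2)ce^{-\mathcal E/6}$. Add this to the bound of Theorem 8. ∎

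## V. Optimality of the Proposed Code

### A. Ideal Pulses

An *ideal pulse* $x\ne0$ has polarity $\operatorname{sign}x$ and fails with probability $e^{-|x|}$. The value $x=0$ means no pulse. A *table with budget $W$* lists vectors $\mathbf x(m)\in\mathbb R^n$, $0\le m<M$, whose nonzero entries have magnitude at least $\ln4$ and which satisfy
$$\|\mathbf x(m)\|_1+\|\mathbf x(m)\|_0\ln32\le W.\tag{2}$$

**Lemma 10.** Every encoder can be simulated by a random table with budget $\mathcal E/2$, whose rows are independent of each other and of the data. For $\eta>0$ and budget $e^\eta\mathcal E/2$, we may also require all nonzero magnitudes to be integer powers of $e^\eta$.

*Proof:* Consider a pulse of energy $E$ and failure probability $p<1$. Put $w=E/2-\ln32$, rounded up to a power of $e^\eta$ in the second case. By (1) and $c\ge128$, we have $w\ge\ln4$ and $e^{-w}\le p$. The pulse is therefore a mixture of no pulse and an ideal pulse of magnitude $w$. Draw these choices independently for all words and cells. Summing $w+\ln32\le E/2$, or $w+\ln 32\le e^\eta E/2$, over a row gives (2). ∎

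We condition on the tables below. The final bounds will be uniform over them.

### B. Confusing Two Words

**Definition 11 (Pair Cost).** A *kernel* is a function $a$ such that
$$0\le a(x,x')\le|x|+|x'|,\qquad|a(x,x')-a(x,0)-a(0,x')|\le2\min\{|x|,|x'|\}.\tag{3}$$
A table, kernels $a_1,\ldots,a_n$, and constants $\lambda_1,\lambda_2\in[0,\ln32]$ define the *pair cost*
$$A(m,m')=\sum_ja_j(x_j(m),x_j(m'))+\lambda_1\|\mathbf x(m)\|_0+\lambda_2\|\mathbf x(m')\|_0.$$
We put $A^*=\min_{m\ne m'}\max\{A(m,m'),A(m',m)\}$.

By (2), $0\le A\le2W$.

We summarize the history of a cell by its *signed depth* $S$. Its sign is the nominal value. Its magnitude is the total magnitude of the latest run of pulses of equal polarity. Initially $S=\pm\infty$ according to the initial content, and an ideal pulse $x$ changes $S$ to
$$S\circ x=\begin{cases}x,&\text{if $x$ and $S$ have opposite signs},\\S+x,&\text{otherwise.}\end{cases}$$
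For $S=-\sigma<0$, define
$$a_S(x,x')=(x-x'_+)_+\,\mathbf 1[x\le\max\{\sigma,-x'\}]+(\sigma-x)_+\,\mathbf 1[x'>\max\{\sigma,-x\}],\tag{4}$$
where the second term is zero if $\sigma=\infty$. For $S>0$, put $a_S(x,x')=a_{-S}(-x,-x')$.

**Lemma 12.** Each $a_S$ is a kernel. Given the tables and $X_1,\ldots,X_{k-1}$, the error probability at write $k$ is at least $M^{-1}e^{-A^*}$. Here $A$ uses the table of write $k$, the kernels $a_S$ given by the depths before that write, and $\lambda_1=\lambda_2=\ln\frac43$.

*Proof:* See Appendix A. ∎

For the other two settings, let $a_\circ(x,x')=|x|$ if $xx'<0$ and $x$ is the weaker pulse, and let $a_\circ(x,x')=0$ otherwise. If the magnitudes are equal, the negative pulse counts as weaker. Since $0\le a_\circ\le\min\{|x|,|x'|\}$, this is a kernel.

**Lemma 13.** Use $a_\circ$ in every cell. With no counter, the error probability at any write $k\ge2$ is at least $M^{-2}\,\mathbb Ee^{-A^*}$, with $\lambda_1=\lambda_2=\ln\frac43$ and the expectation over the table. The same holds in the BSC model with $\lambda_1=\ln\frac87$ and $\lambda_2=\ln2$.

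*Proof:* See Appendix A. ∎

In all three cases,
$$\lambda_1+\lambda_2\le\tfrac14\ln32.\tag{5}$$

### C. Averaging over Writes and Words

The next lemma is the source of the constant $1/4$. In the long run, at most half of the pulse magnitude applied to a cell serves to distinguish words.

**Lemma 14.** Let $\xi_1,\xi_2,\ldots$ be independent with $|\xi_k|\le W$, and let $(\xi'_k)$ be an independent copy of this sequence. If $S_0=\pm\infty$ and $S_k=S_{k-1}\circ\xi_k$, then
$$\sum_{k=1}^K\mathbb E\,a_{S_{k-1}}(\xi_k,\xi_k')\le\frac12\sum_{k=1}^K\mathbb E|\xi_k|+\frac W4.$$

*Proof:* See Appendix B. ∎

This controls the average of $A$, whereas $A^*$ involves the larger of two costs. The following lemma connects them. Let $J$ be the largest power of two not exceeding $B^{1/6}$.

**Lemma 15.** Consider a table with budget $W$ whose nonzero magnitudes are integer powers of $e^{1/J}$. There are a partition of the words into groups $\mathcal G$ of equal size and numbers $\varepsilon_{\mathcal G}$ with average $O(B^{-1/6})$, both depending only on the table, such that every pair cost and every group satisfy
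$$A^*\le\bar A_{\mathcal G}+\varepsilon_{\mathcal G}W,\qquad\text{where }\bar A_{\mathcal G}=|\mathcal G|^{-2}\sum_{m,m'\in\mathcal G}A(m,m').$$

*Proof:* See Appendix C. ∎

### D. Converse Bounds

**Theorem 16.** Every scheme with a shared counter satisfies
$$\mathsf P\ge2^{-B}\exp\left(-\left(\tfrac14+O(B^{-1/6})\right)\mathcal E\right).$$
Every scheme with no counter, and every scheme in the BSC model, satisfies
$$\mathsf P\ge4^{-B}\exp\left(-\left(\tfrac18+O(B^{-1/6})\right)\mathcal E\right).$$

*Proof:* Apply Lemma 10 with $\eta=1/J$, so that $W=(1+O(B^{-1/6}))\mathcal E/2$.

For the first claim, draw the tables $\mathbf x_k$ independently and fix them. Partition the words of each table by Lemma 15, and let $\mathcal G_k$ be the group containing $X_k$. Lemmas 12 and 15 and Jensen's inequality give
$$\frac1K\sum_{k=1}^K\Pr(\widehat X_k\ne X_k)\ge\frac1M\exp\left(-\frac1K\sum_{k=1}^K\mathbb E\left[\bar A_{\mathcal G_k}+\varepsilon_{\mathcal G_k}W\right]\right).\tag{6}$$
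The partitions do not depend on the history. Hence, given all the $\mathcal G_k$, the words $X_k$ are independent and uniform on their groups, and Lemma 14 applies to each cell. By (2) and (5),
$$\sum_{k=1}^K\mathbb E\bar A_{\mathcal G_k}\le\sum_{k=1}^K\mathbb E\left[\tfrac12\|\mathbf x_k(X_k)\|_1+(\lambda_1+\lambda_2)\|\mathbf x_k(X_k)\|_0\right]+\frac{nW}4\le\frac{KW}2+\frac{nW}4.$$
Average (6) over the tables and let $K\to\infty$.

For the second claim, let $\xi,\xi'$ be independent and identically distributed. Since $a_\circ(x,x')+a_\circ(x',x)=\min\{|x|,|x'|\}\mathbf 1[xx'<0]$,
$$\mathbb E\,a_\circ(\xi,\xi')=\int_0^\infty\Pr(\xi>u)\Pr(\xi<-u)\,du\le\tfrac14\mathbb E|\xi|.$$
By (2) and (5), $\bar A_{\mathcal G}\le W/4$ for every group. Lemmas 13 and 15 finish the proof. ∎

The error term in Theorem 16 decays slowly. A much smaller one holds in the setting of [1], where each cell has its own pulse parameters. We call a scheme *fixed-pulse* if every pulse on cell $j$ has the same $(i_j,t_j)$. The word and the counter then choose only between the two polarities and no pulse. All codes in Section IV are fixed-pulse.

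**Theorem 17.** Let $M=HL$ with positive integers $H$ and $L\ge2$. Every fixed-pulse scheme with a shared counter satisfies
$$\mathsf P\ge2^{-B}\exp\left(-\frac L{L-1}\left(\frac14+\frac1{8H}\right)\mathcal E\right).$$
If every write pulses every cell, then $\frac14$ can be replaced by $\frac18$.

*Proof:* Apply Lemma 10 without rounding. Then $W=\mathcal E/2$, the entries for cell $j$ lie in $\{0,\pm w_j\}$, and its depth has magnitude at least $w_j$. Fix a history. Say that $m$ *flips* cell $j$ if $x_j(m)$ opposes its nominal value. By (4), the kernel part $A_0(m,m')$ of the pair cost is the total weight of the cells flipped by $m$ and not by $m'$. If $\varphi(m)\in[0,W]$ is the total weight flipped by $m$, then
$$\max\{A_0(m,m'),A_0(m',m)\}=\tfrac12\left(A_0(m,m')+A_0(m',m)\right)+\tfrac12|\varphi(m)-\varphi(m')|.\tag{7}$$

Sort the words by $\varphi$ and cut the list into $H$ blocks of size $L$. Draw a uniform block, and draw $m,m'$ independently and uniformly from it. The last term of (7) has mean at most $W/(4H)$. The first has mean $\sum_jw_j\mathbb E[\rho_j(1-\rho_j)]$, where $\rho_j$ is the fraction of the block that flips $j$. By concavity, this is at most the average $\bar A_0$ over all $M^2$ pairs.

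Since (7) vanishes for $m=m'$, conditioning on $m\ne m'$ gives
$$A^*\le\frac L{L-1}\left(\bar A_0+\frac W{4H}\right)+(\lambda_1+\lambda_2)\mathbb E\|\mathbf x_k(X_k)\|_0.$$
Lemmas 12 and 14, with (2), (5), and Jensen's inequality, give the first claim as in Theorem 16. If every cell is always pulsed, use $\bar A_0\le\frac14\sum_jw_j$ and $\sum_j(w_j+\ln32)\le W$ in place of Lemma 14 and (2). ∎

## VI. Capacity per Unit Energy

We now let $\mathcal E$ grow in proportion to $B$ and require only $\mathsf P\to0$. Let $h$ be the binary entropy in nats, let $d=\ln2-h$, and define
$$\gamma=\max_{0<r\le1/2}\frac{d(r)}{\ln(c/(2r))},\qquad C=\frac\gamma{2\ln2}.$$
Let $r_*$ be a maximizer, and put $\mu=2\gamma/(1-2r_*)$.

**Lemma 18.** For $0<r\le z\le1$,
$$h(z)-h(r)+\mu(2z-1)(z-r)\le\gamma\ln(cz/r).$$

*Proof:* See Appendix D. ∎

**Theorem 19.** Both with a shared counter and in the BSC model, the capacity is $C$ bits per unit energy. That is, every scheme satisfies $(1-\mathsf P)B-1\le C\mathcal E$, and for every $\epsilon>0$ the budget $\mathcal E=(1+\epsilon)B/C$ allows $\mathsf P\to0$ as $B\to\infty$.

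*Proof:* Consider a scheme with a shared counter. Let $z_{k,j}=\Pr(Y_{k,j}=+1)$, and let $z_{k,j}(m)$ be this probability given $X_k=m$. Given $X_k=m$, the write applies a product channel to $\mathbf Y_{k-1}$, which is independent of $X_k$. By data processing, the divergence between the joint law of the cells and the product of its marginals cannot increase. Hence
$$I(X_k;\mathbf Y_k)\le H(\mathbf Y_k)-H(\mathbf Y_{k-1})+\sum_j\mathbb E\left[h(z_{k-1,j})-h(z_{k,j}(X_k))\right].\tag{8}$$

Let $\phi(z)=\mu(z-\frac12)^2$, and let $E_j(m)$ be the energy applied to cell $j$. Apply Lemma 18 with $z$ the probability that the cell opposes the pulse and $r=pz$. By (1), for either polarity,
$$h(z_{k-1,j})-h(z_{k,j}(m))\le\tfrac\gamma2E_j(m)+\phi'(z_{k-1,j})\left(z_{k,j}(m)-z_{k-1,j}\right).$$
This also holds if there is no pulse or $z=0$. Since $\phi$ is convex, the mean of the last term is at most $\phi(z_{k,j})-\phi(z_{k-1,j})$. Summing (8) gives $\sum_{k\le K}I(X_k;\mathbf Y_k)\le K\gamma\mathcal E/2+O(n)$. In the BSC model, $I(X_k;\mathbf Y_k)\le n\ln2-H(\mathbf Y_k\mid X_k)\le\gamma\mathcal E/2$ follows directly from (1). Fano's inequality gives the converse in both cases.

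For achievability in the BSC model, pulse every cell with $i=2$ and $p=2r_*$, and apply Shannon's coding theorem to the BSC with crossover probability $r_*$.

With a shared counter, multiply the codeword and the read-out at write $k$ by a fresh uniform mask in $\{\pm1\}^n$. Averaged over the masks, this reproduces the BSC model. Fix $K$ masks whose mean error over the first $K$ writes is at most this average, and repeat them periodically. The contents at the start of a period affect its $l$th read-out with probability at most $np^l$. Repetition therefore adds at most $np/((1-p)K)$ to $\mathsf P$, and $K$ is arbitrary. ∎

## VII. Numerical Results

Table II evaluates Theorem 17 with $H=L=2^{B/2}$, rounding upper bounds up.

*Table II. MSE exponents of fixed-pulse schemes.*

| Scheme | $B=8$ | $B=12$ | $B=16$ |
|---|---|---|---|
| Water-filling [1] | $1/16$ | $1/24$ | $1/32$ |
| Any code that pulses every cell, upper bound | 0.142 | 0.129 | 0.126 |
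| Proposed, writer-only counter, $q\to\infty$ | $1/6$ | $1/6$ | $1/6$ |
| Proposed, shared counter, $q\to\infty$ | $1/4$ | $1/4$ | $1/4$ |
| Any fixed-pulse scheme, upper bound | 0.275 | 0.256 | 0.252 |

Already for bytes, both proposed codes surpass in exponent every fixed-pulse code that rewrites all of its cells. For $\Delta=60$, Theorem 19 gives $r_*\approx0.018$ and $1/C\approx19.1$ energy units per bit.

These comparisons concern exponents. The codes of Section IV have large cell counts and coefficients, and we do not claim a gain at the budgets simulated in [1].

## VIII. Conclusion

Under the exponential failure model without a latency constraint, treating failed writes as random bit errors gives the correct capacity. For long words and a shared write counter, it gives only half of the optimal MSE exponent. Three questions remain open: the exact exponent for fixed $B$, whether $1/6$ is optimal for long words with a writer-only counter, and the trade-off between the two regimes when $\ln(1/\mathsf P)$ is proportional to $B$.

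## Appendix A: Proof of Lemmas 12 and 13

*Kernel property.* By symmetry, take $S=-\sigma$. The first term of (4) can be nonzero only if $x>x'$, and it is at most $|x|$. The second can be nonzero only if $x<\sigma<x'$, and it is then at most $|x|+|x'|$. This gives the first part of (3).

We have $a_S(x,0)=x_+\mathbf 1[x\le\sigma]$ and $a_S(0,x')=\sigma\mathbf 1[x'>\sigma]$. The difference $a_S(x,x')-a_S(x,0)-a_S(0,x')$ equals

- $0$, if $x,x'\le0$;
- $x\,\mathbf 1[\sigma<x\le|x'|]$, if $x>0\ge x'$;
- $|x|\,\mathbf 1[x'>\max\{\sigma,|x|\}]-\sigma\,\mathbf 1[\sigma<x'\le|x|]$, if $x\le0<x'$;
- $-\min\{x,x'\}\mathbf 1[x\le\sigma]-\min\{\sigma,x\}\mathbf 1[x'>\sigma]$, if $x,x'>0$.

Each expression is at most $2\min\{|x|,|x'|\}$ in absolute value.

*Two hypotheses.* Suppose that two hypotheses have prior probability $\pi_0$ each, current words $m\ne m'$, and laws $P,Q$ for $\mathbf Y_k$. Then the error probability is at least $\pi_0\sum_{\mathbf y}\min\{P(\mathbf y),Q(\mathbf y)\}$. In each case below, $P$ and $Q$ are product laws that agree on the cells with $x_j(m)=x_j(m')=0$. We prescribe a *target* value for each remaining cell. The sum is at least the smaller of the two probabilities of meeting all targets.

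*Shared counter.* The hypotheses are $X_k=m$ and $X_k=m'$. An ideal pulse succeeds with probability at least $3/4$, so a cell has its nominal value with at least this probability. A cell of depth $Z$ has the opposite value with probability at least $\frac34e^{-|Z|}$. Indeed, it suffices that the cell had its then nominal value before the latest run and that the entire run failed.

Consider a cell with $S=-\sigma$ and candidate pulses $x\ge x'$. There are three cases.

- If both are positive or both are nonpositive, the target is the common nominal value.
- If $x>0\ge x'$ and $x>\max\{\sigma,-x'\}$, the target is $+1$. It is nominal under $x$. Under $x'$ it opposes a depth of magnitude $\sigma-x'=a_S(x',x)$.
- If $x>0\ge x'$ and $x\le\max\{\sigma,-x'\}$, the target is $-1$. It is nominal under $x'$. Under $x$ it opposes a depth of magnitude $x=a_S(x,x')$.

Cells with $S>0$ are symmetric. All targets are therefore met with probability at least $e^{-A(m,m')}$ under $m$, and at least $e^{-A(m',m)}$ under $m'$. This proves Lemma 12.

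*No counter.* Count only errors with $X_{k-1}\ne X_k$. The two writes then use different rows of the same encoder, so one random table simulates both. Condition on this table and on $\mathbf Y_{k-2}$. Compare $(X_{k-1},X_k)=(m',m)$ with $(m,m')$, so that $\pi_0=M^{-2}$.

The target is the polarity of the stronger pulse. Let $x$ be the later pulse and $x'$ the earlier one. According as $x$ has the target polarity, is zero, or opposes the target, the target is met with probability at least $\frac34$, $\frac34$, or $\frac34e^{-|x|}$. In the last two cases $x'\neq0$, and in the last case $a_\circ(x,x')=|x|$. Multiplying over the cells gives the claim.

*BSC model.* Compare $X_k=m$ with $X_k=m'$, using the same targets. The three probabilities are now at least $\frac78$, $\frac12$, and $\frac12e^{-|x|}$. This proves Lemma 13.

## Appendix B: Proof of Lemma 14

Fix $k$, and write $S,\xi,\xi'$ for $S_{k-1},\xi_k,\xi'_k$. For $u\ge0$, define
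$$F^\pm(u)=\Pr(\pm S>u),\qquad\alpha^\pm(u)=\Pr(\pm\xi>u),$$
$$\widetilde F^\pm(u)=\alpha^\pm(u)+\mathbb E\left[F^\pm(u-\xi_\pm);\,|\xi|\le u\right].\tag{9}$$
Since $F^+(v)+F^-(v')\le1$ for all $v,v'\ge0$, and by the definition of $\circ$,
$$\widetilde F^++\widetilde F^-\le1,\qquad\Pr(\pm(S\circ\xi)>u)\le\widetilde F^\pm(u).\tag{10}$$

*Step 1: the cost as an integral.* We claim that
$$\mathbb E\,a_S(\xi,\xi')\le\int_0^W\left(\alpha^+\widetilde F^-+\alpha^-\widetilde F^+\right)du.\tag{11}$$
For $S=-\sigma$, let
$$\Gamma_S(x,x')=\int_0^{x_+}\left(2\cdot\mathbf 1[x'<-u]+\mathbf 1[\,|x'|\le u<\sigma+x'_-]\right)du,$$
and extend this to $S>0$ by reversing all signs. By (9), the right-hand side of (11) equals $\mathbb E\,\Gamma_S(\xi,\xi')$. Since $\xi,\xi'$ are exchangeable and $\Gamma_S\ge0$, it suffices to show that $\Sigma:=a_S(x,x')+a_S(x',x)\le\Gamma_S(x,x')$ for $S=-\sigma$ and $x\ge x'$.

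- If $x\le0$, both sides vanish.
- If $x'>0$, both sides equal $(\min\{x,\sigma\}-x')_+$.
- If $x'=-r\le 0$ and $0<x\le r$, then $\Sigma=x$ and $\Gamma_S=2x$.
- If $x'=-r\le0$ and $x>r$, then $\Gamma_S=r+\min\{x,\sigma+r\}$. Here $\Sigma=x$ if $x\le\sigma$, and $\Sigma=\sigma+r$ otherwise.

This proves (11).

*Step 2: the potential.* Let $R(w)=\left((w-\frac12)_+\right)^2$, and define
$$\Phi_k=\int_0^W\left[R(\Pr(S_k>u))+R(\Pr(S_k<-u))\right]du.$$
Then $\Phi_0=W/4$ and $\Phi_k\ge0$.

Fix $u$ and put $\beta^\pm=(\widetilde F^\pm-\frac12)_+$. The tangent to the convex function $R$ at $\widetilde F^\pm$ is $\tau^\pm(w)=2\beta^\pm(w-\frac12)-(\beta^\pm)^2$. It satisfies $\tau^\pm\le R$, $\tau^\pm(1)\le\beta^\pm$, and $\tau^\pm(0)\le-\beta^\pm$.

By (9), $\widetilde F^\pm$ is a convex combination of $1$ with weight $\alpha^\pm$, of $0$ with weight $\alpha^\mp$, and of the values $F^\pm(u-\xi_\pm)$ on the event $|\xi|\le u$. Applying the affine function $\tau^\pm$ gives
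$$R(\widetilde F^\pm)\le(\alpha^\pm-\alpha^\mp)\beta^\pm+\mathbb E\left[R(F^\pm(u-\xi_\pm));\,|\xi|\le u\right].$$
Add the two inequalities, and add $\alpha^+\widetilde F^-+\alpha^-\widetilde F^+$ to both sides. On the right, the coefficient of $\alpha^\pm$ is
$$\widetilde F^\mp-\beta^\mp+\beta^\pm=\min\{\widetilde F^\mp,\tfrac12\}+(\widetilde F^\pm-\tfrac12)_+\le\tfrac12,$$
by the first part of (10).

Now integrate over $u\in[0,W]$. Since $R\ge0$, the substitution $v=u-\xi_\pm$ bounds the sum of the two expectation terms by $\Phi_{k-1}$. Since $R$ is nondecreasing, (10) shows that $R(\widetilde F^+)+R(\widetilde F^-)$ integrates to at least $\Phi_k$. Together with (11), this gives
$$\mathbb E\,a_S(\xi,\xi')+\Phi_k\le\tfrac12\mathbb E|\xi|+\Phi_{k-1}.$$
Summing over $k$ proves the lemma.

## Appendix C: Proof of Lemma 15

*Step 1: a bilinear representation.* Let $\mathbf f_m$ have the coordinates $\sqrt{|x|}\,\mathbf 1[x_j(m)=x]$, indexed by the cells $j$ and the nonzero values $x$ in the table. Then $\|\mathbf f_m\|_2^2\le W$. Every pair cost is the sum of a function of $m$, a function of $m'$, and $\langle\mathbf f_m,T\mathbf f_{m'}\rangle$. Here $T$ is block diagonal, and block $j$ has the entries
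$$\frac{a_j(x,x')-a_j(x,0)-a_j(0,x')}{\sqrt{|x||x'|}}.$$
For $|x|=e^{l/J}$ and $|x'|=e^{l'/J}$, (3) bounds this entry by $2e^{-|l-l'|/(2J)}$ in absolute value. All absolute row and column sums are therefore at most $4(1+4J)$. Hence the operator norm satisfies $\|T\|\le20J$.

*Step 2: the partition.* For a group $\mathcal G$ with mean vector $\bar{\mathbf f}$, let
$$\delta_{\mathcal G}=\max_{\|\mathbf v\|_2\le1}\mathbb E_{m\in\mathcal G}\left|\langle\mathbf f_m-\bar{\mathbf f},\mathbf v\rangle\right|.$$
Sort $\mathcal G$ by $Z=\langle\mathbf f_m,\mathbf v\rangle$ for a maximizing $\mathbf v$, and split it into equal halves. Let the upper and lower halves have means $\bar{\mathbf f}\pm\mathbf g$. Then $\langle\mathbf g,\mathbf v\rangle=\mathbb E|Z-\operatorname{med}Z|\ge\delta_{\mathcal G}/2$. The split thus lowers the mean squared distance to the group mean by $\|\mathbf g\|_2^2\ge\delta_{\mathcal G}^2/4$.

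Start with a single group and split all groups in each of $\lfloor B/2\rfloor$ rounds. The mean squared distance is initially at most $W$. Hence, before some round, the average of $\delta_{\mathcal G}^2$ is at most $4W/\lfloor B/2\rfloor\le12W/B$. We take that partition. It depends only on the table, and its group size is a power of two that is at least $2^{B/2+1}\ge2J$.

*Step 3: choosing a pair.* Fix a group and a pair cost. With averages over $\mathcal G$, put
$$U(m)=\mathbb E_{m'}A(m,m'),\qquad V(m')=\mathbb E_mA(m,m')-\bar A_{\mathcal G}.$$
By Step 1,
$$A(m,m')=U(m)+V(m')+D(m,m'),\qquad D(m,m')=\langle\mathbf f_m-\bar{\mathbf f},T(\mathbf f_{m'}-\bar{\mathbf f})\rangle.$$
For independent uniform $m,m'\in\mathcal G$, we have $\mathbb E|D|\le20J\delta_{\mathcal G}\sqrt W$.

The values of $U-V$ lie in an interval of length $4W$. Sort $\mathcal G$ by $U-V$ and cut it into $J$ equal blocks. Choose a uniform block, and a uniform ordered pair $m\ne m'$ in it. Both $m$ and $m'$ are uniform on $\mathcal G$, so
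$$\mathbb E\max\{U(m)+V(m'),\,U(m')+V(m)\}=\bar A_{\mathcal G}+\tfrac12\mathbb E|(U-V)(m)-(U-V)(m')|\le\bar A_{\mathcal G}+\frac{2W}J.$$
Each pair has probability at most $2J/|\mathcal G|^2$. Hence $|D(m,m')|+|D(m',m)|$ has mean at most $80J^2\delta_{\mathcal G}\sqrt W$. The lemma follows with
$$\varepsilon_{\mathcal G}=\frac2J+\frac{80J^2\delta_{\mathcal G}}{\sqrt W},$$
whose average is at most $2/J+80J^2\sqrt{12/B}=O(B^{-1/6})$.

## Appendix D: Proof of Lemma 18

*Constants.* Since $c\ge2^7$, we have $\gamma\le1/7$. The choice $r=1/32$ gives $\gamma\ln c\ge\frac7{11}d(1/32)>0.35$. Also $d(r_*)\ge\gamma\ln c>0.35>d(1/8)$, so $r_*<1/8$ and $\mu\le8/21$.

*A quadratic bound.* The function $\Lambda(r)=\gamma\ln(c/(2r))-d(r)$ is nonnegative on $(0,\frac12]$ and vanishes at $r_*$. We claim that
$$\Lambda(r)\ge(r-r_*)^2\qquad(0<r\le\tfrac12).\tag{12}$$
Let $\Theta(r)=\Lambda(r)-(r-r_*)^2$. Then $\Theta(r_*)=\Theta'(r_*)=0$ and $\Theta(\frac12)>0.35-0.25>0$. The function $r^2\Theta''(r)=\gamma-r/(1-r)-2r^2$ is decreasing, so $\Theta$ is first convex and then concave. The point $r_*$ lies in the convex part, since otherwise $\Theta(\frac12)\le0$. Hence $\Theta\ge0$ on the convex part and at both ends of the concave part. This proves (12).

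*Two simple cases.* The right-hand side of the lemma is at least $\gamma\ln c>0.35$. If $z<0.1$, the left-hand side is at most $h(0.1)<0.33$. If $r>\frac12$, then $h(z)\le h(r)$, and the left-hand side is at most $\mu/2<0.2$.

*The remaining case.* Let $z\ge0.1$ and $r\le\frac12$, and put $v=2z-1\ge-0.8$. By the choice of $\mu$, the right-hand side minus the left-hand side equals
$$\Lambda(r)+\mu v(r-r_*)+d(z)-\gamma\left(v-\ln(1+v)\right)-\tfrac\mu2v^2.$$
Pinsker's inequality gives $d(z)\ge v^2/2$. Moreover,
$$v-\ln(1+v)=v^2\int_0^1\frac{s\,ds}{1+sv}\le1.27v^2,$$
because the integral is largest at $v=-0.8$. Since $\frac12-\frac{1.27}7-\frac4{21}>\frac18$, (12) bounds the difference from below by
$$(r-r_*)^2+\mu v(r-r_*)+v^2/8.$$
This is nonnegative because $\mu^2\le1/2$.

## References

[1] Y. Kim, Y. Jeon, H. Choi, C. Guyot, and Y. Cassuto, "Optimizing write fidelity of MRAMs via iterative water-filling algorithm," arXiv:2112.02842, 2021.

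[2] A. V. Khvalkovskiy *et al.*, "Basic principles of STT-MRAM cell operation in memory arrays," *J. Phys. D: Appl. Phys.*, vol. 46, 2013.

[3] J. K. Wolf, A. D. Wyner, J. Ziv, and J. Körner, "Coding for a write-once memory," *AT&T Bell Labs. Tech. J.*, vol. 63, 1984.

[4] R. Ahlswede and Z. Zhang, "Coding for write-efficient memory," *Inf. Comput.*, vol. 83, 1989.

[5] R. Ahlswede and G. Simonyi, "Reusable memories in the light of the old arbitrarily varying and a new outputwise varying channel theory," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[6] F.-W. Fu, A. J. Han Vinck, V. K. Wei, and R. W. Yeung, "On the capacity of write-unidirectional memories with nonperiodic codes," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] L. A. Lastras-Montaño, M. Franceschini, T. Mittelholzer, and M. Sharma, "Rewritable storage channels," IBM Research Report RC24653, 2008.

[8] M. Plotkin, "Binary codes with specified minimum distance," *IRE Trans. Inf. Theory*, vol. 6, 1960.

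[9] N. Polyanskii and Y. Zhang, "Codes for the Z-channel," arXiv:2105.01427, 2021.

[10] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[11] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. II," *Inf. Control*, vol. 10, 1967.

[12] J. Komlós, "A strange pigeon-hole principle," *Order*, vol. 7, 1990.

[13] M. Bondaschi, A. Guillén i Fàbregas, and M. Dalai, "Mismatched decoding reliability function at zero rate," arXiv:2101.10238, 2021.

[14] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.
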